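\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ms}{\mathcal{M}^{\mathrm{s}}}
\newcommand{\Msw}{\mathcal{M}^{\mathrm{sw}}}
\newcommand{\Mw}{\mathcal{M}^{\mathrm{w}}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wtos}{\rightharpoonup^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
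\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator*{\minimize}{minimize}

\title{An Elementary Proof that Asymptotic KKT Regularity is a
Constraint Qualification in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic KKT regularity provides Lagrange multipliers for optimization
problems in Banach spaces where Robinson's condition may fail. B\"orgens,
Kanzow, Mehlitz, and Wachsmuth proved that it is a constraint qualification and
placed it between the condition of Robinson and those of Abadie and Guignard.
Their arguments combine penalization and Ekeland's principle with Clarke's
calculus, smooth renorming, and the theory of limiting normals. We replace these
tools by one short lemma in which feasible points are constructed from Euler
polygons. Apart from this lemma, only textbook linear functional analysis is
needed. Two of the original assumptions turn out to be superfluous, namely weak
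lower semicontinuity of the objective and separability of the space.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

This note is concerned with the program
\begin{equation}\label{Eq:P}\tag{$P$}
  \minimize_{x\in C}\quad f(x)\quad\text{subject to}\quad G(x)\in K .
\end{equation}
Its data are real Banach spaces $X$ and $Y$, nonempty, closed, convex sets
$C\subset X$ and $K\subset Y$, and continuously Fr\'echet differentiable maps
$f\colon X\to\R$ and $G\colon X\to Y$. We write $\F:=C\cap G^{-1}(K)$ for the
set of feasible points.

A local minimizer of \eqref{Eq:P} need not satisfy the Karush--Kuhn--Tucker
(KKT) conditions, but it often satisfies an \emph{asymptotic} version of them
(AKKT). Any property of the constraints which allows the passage to the limit
then serves as a constraint qualification. For finite-dimensional nonlinear
programs, the weakest such property was identified in \cite{AMRS2016}. AKKT
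conditions in Banach spaces appear in \cite{KSW2018}, and the matching
constraint qualifications, called s-, sw-, and w-\emph{AKKT regularity}, are due
to B\"orgens, Kanzow, Mehlitz, and Wachsmuth \cite{BKMW2020}.

The main theorem of \cite{BKMW2020} is spread over several statements there,
which we quote in the numbering of the arXiv version. Suppose that $X$ is
reflexive and that, for all $\{x^k\}\subset C$ and $x\in C$,
\begin{equation}\label{Eq:W}\tag{$W$}
  x^k\wto x,\quad \dist(G(x^k),K)\to0\qquad\Longrightarrow\qquad G(x)\in K .
\end{equation}
Then, for weakly sequentially lower semicontinuous $f$, \emph{every local
minimizer is an AKKT point, and it is a KKT point if it is AKKT regular}
\cite[Prop.~3.3, Thm.~4.6, Cor.~4.8]{BKMW2020}. If $X$ is also separable, the
conditions of Robinson (RCQ), Abadie (ACQ), and Guignard (GCQ) satisfy
\[
  \text{RCQ}\ \Longrightarrow\ \text{sw-AKKT regularity}\ \Longrightarrow\
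  \text{ACQ},
  \qquad
  \text{s-AKKT regularity}\ \Longrightarrow\ \text{GCQ},
\]
see \cite[Thms.~5.2, 5.9, 5.12]{BKMW2020}. The first of these implications
requires none of the additional assumptions.

In \cite{BKMW2020}, the AKKT conditions are obtained by applying Ekeland's
principle to a sequence of penalized problems, proving strong convergence of the
resulting points, and invoking Clarke's sum and chain rules. For ACQ and GCQ,
the space is renormed so that Fr\'echet normals can be represented by smooth,
weakly sequentially lower semicontinuous objectives
\cite[Thm.~1.30]{Mordukhovich2006}. ACQ additionally needs a diagonal argument
and the theorem that the Clarke tangent cone is polar to the limiting normal
cone \cite[Thm.~3.57]{Mordukhovich2006}. Later work has carried these concepts
to other problem classes, for instance by limiting variational analysis in
finite dimensions \cite{Mehlitz2020} and by Ekeland's principle with the fuzzy
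sum rule \cite{KrugerMehlitz2022}; see \cite{MMO2026} for continuous-time
programs. We are not aware of an earlier simplification of the proofs in
\cite{BKMW2020}.

Our aim is to prove all of the above without any of these tools. The idea is to
construct feasible points instead of multipliers. Suppose that, at every point
of $C$ near $\bar x\in\F$, the linearized constraints admit a direction in a
fixed open, bounded, convex set $D$. Following such directions for a short time
$t$ produces a feasible point in $\bar x+t\cl D$. The AKKT conditions and GCQ
result when $D$ is a slice of the unit ball, and ACQ results when $D$ is a small
ball. Since nothing is minimized or renormed, neither weak lower semicontinuity
of $f$ nor separability of $X$ is needed.

The technique behind this construction is classical. Our lemma is a relative of
the multidirectional mean value inequality \cite{ClarkeLedyaev1994}, see
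\cite{LedyaevZhu2005} for an approach by approximate trajectories and
\cite{HIZ2024} for a primal form. The choice of nearly longest steps is in the
tradition of Bishop and Phelps \cite{BishopPhelps1963}, and we use it as in the
``long orbit or empty value'' principle of Ivanov and Zlateva, see
\cite{IKZ2024}. Primal proofs of multiplier rules under a transversality
assumption are given in \cite{BKR2020}. What we add is the observation that one
such construction, applied to linearization cones at \emph{infeasible} points,
yields the theorem of \cite{BKMW2020} directly. No result from these sources is
used below.

We proceed as follows. Section~\ref{Sec:Prelims} fixes the notation.
Section~\ref{Sec:AKKT} contains the lemma and the necessity of the AKKT
conditions. In Section~\ref{Sec:Reg}, we deduce that AKKT regularity is a
constraint qualification, and Section~\ref{Sec:Relations} treats RCQ, ACQ, and
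GCQ. Some comments follow in Section~\ref{Sec:Final}.

\section{Preliminaries}\label{Sec:Prelims}

The arrows $\to$, $\wto$, and $\wtos$ stand for norm, weak, and weak*
convergence, and $B_r(z)$ is a closed ball. For a Banach space $Z$ and
$Q\subset Z$, let
$Q^\circ:=\{w\in Z^*\mid \dual{w}{q}\le0\ \forall q\in Q\}$. Polars of subsets
of $Z^*$ are taken in $Z$. For a convex cone $Q\subset Z$ containing $0$, the
separation theorem gives $Q^{\circ\circ}=\cl Q$ and
\begin{equation}\label{Eq:Dist}
  \dist(z,Q)=\sup\{\dual{w}{z}\mid w\in Q^\circ,\ \norm{w}<1\}.
\end{equation}
Indeed, ``$\ge$'' follows from $\dual{w}{z}\le\dual{w}{z-q}$ for $q\in Q$, and
``$\le$'' by separating $Q$ from the open ball of radius $\dist(z,Q)$ around $z$
if this radius is positive.

Given a nonempty, convex set $S\subset Z$ and a point $z\in Z$, \emph{not
necessarily in $S$}, we use the convex cone
\[
  \Rad_S(z):=\{\alpha(y-z)\mid\alpha\ge0,\ y\in S\}.
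\]
For $z\in S$, its polar is the normal cone $\Nor_S(z)$. With $x\in C$ and
$r\ge0$, we associate
\begin{align*}
  \M(x,r)&:=\{G'(x)^*\lambda+\mu\mid \lambda\in Y^*,\ \mu\in\Nor_C(x),\
      \dual{\lambda}{y-G(x)}\le r\ \ \forall y\in K\},\\
  \Lin(x)&:=\{d\in\cl\Rad_C(x)\mid G'(x)d\in\cl\Rad_K(G(x))\}.
\end{align*}
The first set is the one from \cite{BKMW2020}. A point $\bar x\in\F$ is a
\emph{KKT point} if $-f'(\bar x)\in\M(\bar x,0)$. At feasible points, the second
set is the usual linearization cone.

Since $\M(x,0)=G'(x)^*\Rad_K(G(x))^\circ+\Rad_C(x)^\circ$, we have
$\M(x,0)^\circ=\Lin(x)$ for all $x\in C$. If $X$ is reflexive, it follows that
$\Lin(x)^\circ=\cl\M(x,0)$, and \eqref{Eq:Dist} yields
\begin{align}
  \dist(v,\M(x,0))&=\sup\{\dual{v}{d}\mid d\in\Lin(x),\ \norm{d}<1\}
     &&\forall v\in X^*,\label{Eq:DistM}\\
  \dist(d,\Lin(x))&=\sup\{\dual{v}{d}\mid v\in\M(x,0),\ \norm{v}<1\}
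     &&\forall d\in X.\label{Eq:DistL}
\end{align}

Now fix $\bar x\in\F$. The \emph{weak tangent cone} $\T^w_\F(\bar x)$ consists
of all $d$ for which there are $t^k\searrow0$ and $d^k\wto d$ with
$\bar x+t^kd^k\in\F$. Requiring $d^k\to d$ gives the \emph{tangent cone}
$\T_\F(\bar x)$. The \emph{Clarke tangent cone} $\T^{\mathrm C}_\F(\bar x)$
consists of all $d$ such that $\dist(x+td,\F)/t\to0$ as $\F\ni x\to\bar x$ and
$t\searrow0$. We always have
\begin{equation}\label{Eq:Chain}
  \T^{\mathrm C}_\F(\bar x)\subset\T_\F(\bar x)\subset\T^w_\F(\bar x)
  \subset\Lin(\bar x).
\end{equation}
For the last inclusion, note that $d^k\in\Rad_C(\bar x)$ and
$(G(\bar x+t^kd^k)-G(\bar x))/t^k\in\Rad_K(G(\bar x))$ converge weakly to $d$
and $G'(\bar x)d$, and that closed, convex sets are weakly closed.

\section{The Asymptotic KKT Conditions}\label{Sec:AKKT}

We begin by expressing \cite[Defs.~3.1, 3.2]{BKMW2020} in terms of $\M$.

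\begin{definition}\label{Def:AKKT}
A point $\bar x\in\F$ is an \emph{s-AKKT point} if there are $x^k\in C$,
$r^k\ge0$, and $v^k\in\M(x^k,r^k)$ with $r^k\to0$, $x^k\to\bar x$, and
$f'(x^k)+v^k\to0$. It is a \emph{w-AKKT point} if this holds with the last two
requirements relaxed to $x^k\wto\bar x$ and $f'(x^k)+v^k\wtos0$.
\end{definition}

Here is the lemma announced in the introduction.

\begin{lemma}\label{Lem:Key}
Let $X$ be reflexive and let \eqref{Eq:W} hold. Fix $x^0\in\F$, numbers $t,R>0$,
and an open, convex set $D\subset B_R(0)$ in $X$. If $\Lin(x)$ meets $D$ for
every $x\in C\cap B_{tR}(x^0)$, then $x^0+t\cl D$ contains a feasible point.
\end{lemma}

\begin{proof}
Set $\varphi(x):=\dist(G(x),K)$ and $S:=C\cap(x^0+t\cl D)$. The set $S$ is
bounded, closed, and convex, hence weakly sequentially compact. By \eqref{Eq:W},
it is therefore enough to find, for each $\delta>0$, a point $\hat x\in S$ with
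$\varphi(\hat x)\le\delta t$. Let us say that $x'\in C$ is reached from $x$ by a
\emph{step of length} $h>0$ if
\begin{equation}\label{Eq:Step}
  x'-x\in hD\qquad\text{and}\qquad\varphi(x')<\varphi(x)+\delta h .
\end{equation}

First, every $x\in C\cap B_{tR}(x^0)$ admits steps of all sufficiently small
lengths. Indeed, by assumption, there are $d\in\cl\Rad_C(x)$, $\alpha\ge0$, and
$y\in K$ with
\[
  d\in D\qquad\text{and}\qquad\norm{G'(x)d-\alpha(y-G(x))}<\delta .
\]
Both conditions are open in $d$, so we may take $d\in\Rad_C(x)$. For small
$h>0$, we then have $x+hd\in C$, and $G(x+hd)$ lies at distance less than
$\delta h$ from $(1-\alpha h)G(x)+\alpha hy$. As $\dist(\cdot,K)$ is convex and
$1$-Lipschitz, this gives $\varphi(x+hd)<(1-\alpha h)\varphi(x)+\delta h$. Thus,
$x':=x+hd$ satisfies \eqref{Eq:Step}.

Now we start at $x^0$ with $s^0:=0$. Given $x^k$ and $s^k<t$, consider the steps
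from $x^k$ of length less than $t-s^k$, and take one whose length $h^k$ is at
least half the supremum of their lengths. Let $x^{k+1}$ be the point reached,
and set $s^{k+1}:=s^k+h^k<t$. Since $sD+hD=(s+h)D$ for $s,h\ge0$ by convexity,
induction shows
\begin{equation}\label{Eq:Invariant}
  x^k\in C\cap(x^0+s^kD)\subset B_{tR}(x^0)\qquad\text{and}\qquad
  \varphi(x^k)\le\delta s^k ,
\end{equation}
so a next step is always available. Due to $\sum_kh^k\le t$ and
$\norm{x^{k+1}-x^k}\le Rh^k$, we have $s^k\nearrow s\le t$ and
$x^k\to\hat x\in C\cap B_{tR}(x^0)$.

Suppose that $s<t$. Then some $x'$ is reached from $\hat x$ by a step of length
$h<t-s$. The conditions \eqref{Eq:Step} are open in $x$, so $x'$ is also reached
from $x^k$ by a step of length $h<t-s^k$ for all large $k$. This forces
$h^k\ge h/2$ and contradicts $h^k\to0$. Hence $s=t$, and \eqref{Eq:Invariant}
yields $\hat x\in S$ and $\varphi(\hat x)\le\delta t$.
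\end{proof}

In our first application, $D$ is a slice of the unit ball. The result contains
\cite[Prop.~3.3]{BKMW2020}.

\begin{theorem}\label{Thm:AKKT}
Let $X$ be reflexive and let \eqref{Eq:W} hold. Then every $\bar x\in\F$ with
$-f'(\bar x)\in\T^w_\F(\bar x)^\circ$ is an s-AKKT point. In particular, every
local minimizer of \eqref{Eq:P} is an s-AKKT point and hence a w-AKKT point.
\end{theorem}

\begin{proof}
Set $v:=-f'(\bar x)$ and suppose that $\bar x$ is not an s-AKKT point. Since
$f'$ is continuous, there is $\varepsilon>0$ such that
$\dist(v,\M(x,0))>\varepsilon$ for all $x\in C\cap B_\varepsilon(\bar x)$. By
\eqref{Eq:DistM}, each of the associated cones $\Lin(x)$ meets
\[
  D:=\{d\in X\mid\norm{d}<1,\ \dual{v}{d}>\varepsilon\}.
\]
Lemma~\ref{Lem:Key} with $R=1$ and $t^k:=\varepsilon/k$ provides $d^k\in\cl D$
such that $\bar x+t^kd^k\in\F$. A subsequence of $\{d^k\}$ converges weakly to
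some $d\in\T^w_\F(\bar x)$ with $\dual{v}{d}\ge\varepsilon$. Thus,
$v\notin\T^w_\F(\bar x)^\circ$, which proves the first claim.

If $\bar x$ is a local minimizer and $d\in\T^w_\F(\bar x)$, the defining
sequences satisfy
$0\le(f(\bar x+t^kd^k)-f(\bar x))/t^k\to f'(\bar x)d$ for large $k$. Hence
$-f'(\bar x)\in\T^w_\F(\bar x)^\circ$.
\end{proof}

\section{Asymptotic KKT Regularity}\label{Sec:Reg}

The passage from AKKT points to KKT points is a matter of definitions, and here
we follow \cite[Sec.~4]{BKMW2020}. For $\bar x\in\F$, consider all sequences
$x^k\in C$, $0\le r^k\to0$, and $v^k\in\M(x^k,r^k)$. The limits $v$ which can be
obtained from them form the set
\[
\begin{array}{lll}
  \Ms(\bar x)  & \text{if we require} & x^k\to\bar x\ \text{ and }\ v^k\to v,\\[2pt]
  \Msw(\bar x) & \text{if we require} & x^k\to\bar x\ \text{ and }\ v^k\wtos v,\\[2pt]
  \Mw(\bar x)  & \text{if we require} & x^k\wto\bar x\ \text{ and }\ v^k\wtos v.
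\end{array}
\]

\begin{definition}\label{Def:Reg}
A point $\bar x\in\F$ is \emph{s-}, \emph{sw-}, or \emph{w-AKKT regular} if
$\M(\bar x,0)$ contains $\Ms(\bar x)$, $\Msw(\bar x)$, or $\Mw(\bar x)$,
respectively.
\end{definition}

Because of $\Ms(\bar x)\subset\Msw(\bar x)\subset\Mw(\bar x)$, s-AKKT regularity
is the weakest of the three. The next result is
\cite[Thms.~4.6, 4.7]{BKMW2020}.

\begin{theorem}\label{Thm:Strict}
Let $\bar x\in\F$.
\begin{enumerate}[\upshape(a)]
\item If $\bar x$ is s-AKKT regular and an s-AKKT point, it is a KKT point. The
  same holds with ``w'' in place of ``s'' if $f'$ is weak-to-weak* sequentially
  continuous.
\item If $\bar x$ is a KKT point for every objective for which it is an s-AKKT
  point, it is s-AKKT regular. The same holds with ``w'' in place of ``s''.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity of $f'$, the point $\bar x$ is an s-AKKT point if and only if
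$-f'(\bar x)\in\Ms(\bar x)$. Under the additional assumption in (a), it is a
w-AKKT point if and only if $-f'(\bar x)\in\Mw(\bar x)$. This proves (a). For
(b), use the linear objectives $f:=-v$ with $v\in\Ms(\bar x)$ or
$v\in\Mw(\bar x)$, respectively.
\end{proof}

Theorems~\ref{Thm:AKKT} and~\ref{Thm:Strict}(a) together give
\cite[Cor.~4.8]{BKMW2020}, now for every continuously differentiable objective.

\begin{corollary}\label{Cor:CQ}
Let $X$ be reflexive and let \eqref{Eq:W} hold. Then every local minimizer of
\eqref{Eq:P} which is s-, sw-, or w-AKKT regular is a KKT point.
\end{corollary}

\section{Relations to Classical Constraint Qualifications}\label{Sec:Relations}

It remains to prove the three implications displayed in the introduction. The
one involving RCQ is independent of Lemma~\ref{Lem:Key} and holds in arbitrary
Banach spaces.

\subsection{Robinson Constraint Qualification}

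\begin{definition}
\emph{RCQ} holds at $\bar x\in\F$ if
$Y=G'(\bar x)\Rad_C(\bar x)-\Rad_K(G(\bar x))$.
\end{definition}

As in \cite[Thms.~5.2, 5.3]{BKMW2020}, we show that the multipliers are bounded
by absorbing a small error term. The uniform boundedness principle takes the
place of the generalized open mapping theorem, and a single inequality yields
both the bound and the limiting multiplier. A map $T$ is called
\emph{completely continuous} if $x^k\wto x$ implies $T(x^k)\to T(x)$.

\begin{theorem}\label{Thm:RCQ}
If RCQ holds at $\bar x\in\F$, then $\bar x$ is sw-AKKT regular. If, in
addition, $C=X$ and both $G$ and $G'$ are completely continuous, then $\bar x$
is w-AKKT regular.
\end{theorem}

\begin{proof}
Take $v$ from $\Msw(\bar x)$ or $\Mw(\bar x)$, respectively, with a defining
sequence $v^k=G'(x^k)^*\lambda^k+\mu^k\in\M(x^k,r^k)$. Set $p^k:=x^k$ in the
first case, and $p^k:=\bar x$ in the second one, where $\mu^k=0$. In both cases,
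$\mu^k\in\Nor_C(p^k)$, $p^k\to\bar x$, and
\[
  \sigma^k:=\norm{G(x^k)-G(\bar x)-G'(x^k)(p^k-\bar x)}
           +\norm{G'(x^k)-G'(\bar x)}\to0 .
\]
For $c\in C$ and $y\in K$, let $z(c,y):=y-G(\bar x)-G'(\bar x)(c-\bar x)$. This
vector differs from $y-G(x^k)-G'(x^k)(c-p^k)$ by at most
$\sigma^k(1+\norm{c-\bar x})$ in norm. Using
$\dual{\lambda^k}{y-G(x^k)}\le r^k$ and $\dual{\mu^k}{c-p^k}\le0$, we obtain
\begin{equation}\label{Eq:RCQ}
  \dual{\lambda^k}{z(c,y)}\le r^k-\dual{v^k}{c-p^k}
     +\sigma^k\norm{\lambda^k}\,(1+\norm{c-\bar x}),
\end{equation}
where $r^k-\dual{v^k}{c-p^k}\to-\dual{v}{c-\bar x}$.

Hence, the functionals $\lambda^k/(1+\sigma^k\norm{\lambda^k})$ are bounded from
above at each $z(c,y)$. By RCQ, every element of $Y=-Y$ has the form
$\alpha z(c,G(\bar x))+\beta z(\bar x,y)$ with $\alpha,\beta\ge0$, so they are
pointwise bounded on $Y$. The uniform boundedness principle gives
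$\norm{\lambda^k}\le m(1+\sigma^k\norm{\lambda^k})$ for some $m$. As
$\sigma^k\to0$, the sequence $\{\lambda^k\}$ is bounded and has a weak* cluster
point $\lambda$. Now \eqref{Eq:RCQ} implies
\[
  \dual{\lambda}{z(c,y)}\le-\dual{v}{c-\bar x}\qquad
  \forall c\in C\ \ \forall y\in K .
\]
The choice $c=\bar x$ shows $\lambda\in\Nor_K(G(\bar x))$, and $y=G(\bar x)$
shows $v-G'(\bar x)^*\lambda\in\Nor_C(\bar x)$. Thus, $v\in\M(\bar x,0)$.
\end{proof}

\subsection{Abadie Constraint Qualification}

\begin{definition}
\emph{ACQ} holds at $\bar x\in\F$ if $\T_\F(\bar x)=\Lin(\bar x)$ and
$\M(\bar x,0)$ is weak* closed.
\end{definition}

We now apply Lemma~\ref{Lem:Key} to a small ball and recover
\cite[Thm.~5.9, Cor.~5.10]{BKMW2020} without separability. The first half of the
proof is the familiar duality between outer limits of cones and inner limits of
their polars, cf.\ \cite[Sec.~1.1]{AubinFrankowska1990} and, for sequential
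constraint qualifications in finite dimensions, \cite{AMRS2018}. The second half
is a counterpart, for linearization cones, of Treiman's theorem on inner limits
of tangent cones \cite{Treiman1983}.

\begin{theorem}\label{Thm:ACQ}
Let $X$ be reflexive, let \eqref{Eq:W} hold, and let $\bar x\in\F$ be sw-AKKT
regular. Then the four cones in \eqref{Eq:Chain} coincide, and ACQ holds at
$\bar x$.
\end{theorem}

\begin{proof}
Fix $d\in\Lin(\bar x)$ and $\varepsilon>0$. There is $\rho>0$ such that
$\dist(d,\Lin(x))<\varepsilon$ for all $x\in C\cap B_{2\rho}(\bar x)$.
Otherwise, \eqref{Eq:DistL} provides $x^k\to\bar x$ in $C$ and $v^k\in\M(x^k,0)$
with $\norm{v^k}<1$ and $\dual{v^k}{d}\ge\varepsilon/2$. A subsequence of
$\{v^k\}$ converges weakly to some $v\in\Msw(\bar x)\subset\M(\bar x,0)$ with
$\dual{v}{d}>0$, which contradicts $d\in\M(\bar x,0)^\circ$.

Let $D$ be the open ball of radius $\varepsilon$ around $d$, and set
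$R:=\norm{d}+\varepsilon$. Lemma~\ref{Lem:Key} gives
\[
  \dist(x^0+td,\F)\le\varepsilon t\qquad
  \forall x^0\in\F\cap B_\rho(\bar x)\quad\forall t\in(0,\rho/R].
\]
Since $\varepsilon$ was arbitrary, $d\in\T^{\mathrm C}_\F(\bar x)$, so equality
holds throughout \eqref{Eq:Chain}. Finally,
$\cl\M(\bar x,0)\subset\Msw(\bar x)\subset\M(\bar x,0)$ shows
$\M(\bar x,0)=\Lin(\bar x)^\circ$, and this set is weak* closed.
\end{proof}

\subsection{Guignard Constraint Qualification}

\begin{definition}
\emph{GCQ} holds at $\bar x\in\F$ if $\T^w_\F(\bar x)^\circ=\M(\bar x,0)$.
\end{definition}

Theorem~\ref{Thm:AKKT} does not require $\bar x$ to be a minimizer. Linear
objectives therefore suffice to obtain \cite[Thm.~5.12]{BKMW2020}, again without
separability.

\begin{theorem}\label{Thm:GCQ}
Let $X$ be reflexive, let \eqref{Eq:W} hold, and let $\bar x\in\F$ be s-AKKT
regular. Then GCQ holds at $\bar x$.
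\end{theorem}

\begin{proof}
For $v\in\T^w_\F(\bar x)^\circ$, Theorem~\ref{Thm:AKKT} with $f:=-v$ shows
$v\in\Ms(\bar x)$. Together with \eqref{Eq:Chain}, this gives
\[
  \M(\bar x,0)\subset\Lin(\bar x)^\circ\subset\T^w_\F(\bar x)^\circ
  \subset\Ms(\bar x)\subset\M(\bar x,0).\qedhere
\]
\end{proof}

\section{Final Remarks}\label{Sec:Final}

We have derived the necessity of the AKKT conditions, the resulting multiplier
rule, and the implications to ACQ and GCQ from Lemma~\ref{Lem:Key}. The only
theorems taken for granted in this note are the separation theorem, the weak
sequential compactness of balls in reflexive spaces, the Banach--Alaoglu
theorem, and the uniform boundedness principle. Condition \eqref{Eq:W} enters
exactly once, at the beginning of the proof of the lemma. In contrast to the two
assumptions we have removed, reflexivity cannot simply be dropped from
Theorem~\ref{Thm:AKKT}, see \cite[Ex.~3.6]{BKMW2020}.

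It was asked in \cite{BKMW2020} whether s-AKKT regularity is already sufficient
for ACQ. Our argument does not decide this, because the functionals $v^k$ in the
proof of Theorem~\ref{Thm:ACQ} need not have a strongly convergent subsequence.

\end{document}
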